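# On Multi-Policy Improvement for Finite Discounted Markov Set-Chains: A Short Proof and a Correction

Claude

*Autonomous unpublished manuscript*

*Abstract*— **We give a short proof of Chang and Chong's theorem that, in a finite discounted controlled Markov set-chain, two-stage parallel rollout yields a policy that none of its base policies strictly dominates. The proof starts from the definition of the value function and needs no fixed-point theorem or iteration of operators. One chain of inequalities gives both the improvement and its equality case. The companion statement, that one-stage parallel rollout improves both value bounds at every "improvable" state, is false as printed in their 2005 paper. We give a four-state counterexample, prove the statement at states from which only improvable states can be reached, and bound the shortfall at the other improvable states.**

## I. Introduction

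In a controlled Markov set-chain, introduced by Kurano *et al.* [8], the transition probabilities of a Markov decision process (MDP) may change at every step within prescribed intervals. The value of a policy at a state is therefore an interval, and policies are only partially ordered.

Chang and Chong [4] carry parallel rollout [6], a method for combining several base policies, over to this model in two ways. Their *two-stage* rule is greedy for the lower values and breaks ties using upper values. They prove that no base policy strictly dominates the result [4, Theorem 2], and they build their convergent policy-iteration (PI) algorithm on this rule. Their *one-stage* rule takes an action that is greedy for both endpoints wherever one exists. They state that it improves both endpoints at all such states [4, Theorem 1].

This paper proves the two-stage theorem at full strength and from the definitions. The only earlier proof known to us is the one in [4]. It imports the contraction theory of [8], passes to a limit to obtain a comparison lemma, and treats ties by a separate calculation. We use a directly verified one-step identity and a single chain of inequalities. The one-stage statement cannot be proved as printed, because it is false. We refute it and obtain a corrected version from the same chain.

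The two-stage outline of our proof comes from [4], and its ingredients are classical. The monotonicity and discounting property (3) goes back to Blackwell [3]. Estimating a loss at the state where it is largest is a standard device, used for greedy policies by Singh and Yee [9]. The identity in Lemma 1 is known [7], [8], and we include a proof so that no work is left to a citation. For ordinary MDPs, multi-policy improvement is proved in [6] and, in a related form, by Barreto *et al.* [2]. Breaking worst-case ties by best-case values also appears in [7] and, with a different notion of dominance, in [1]. We have not consulted the journal version [5] of [4], so our comparison and correction concern the conference text.

Section II fixes the model and notation. Section III contains the short proof, followed by the counterexample and the correction. Section IV applies the argument to PI, and Section V closes the paper.

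## II. Controlled Markov Set-Chains

Let $X$ and $A$ be finite nonempty sets of states and actions, $R:X\times A\to\mathbb R$ a reward function, and $\gamma\in(0,1)$ a discount factor. (In [4], $R\ge0$. We do not need this.) For each $(x,a)$, let $p(x,a)$ be the set of probability row vectors on $X$ lying between given bounds $\underline p(\cdot|x,a)$ and $\overline p(\cdot|x,a)$. This compact set is assumed nonempty. Inequalities and extrema of vectors are componentwise, and a scalar added to a vector is added to every entry.

Let $\Pi$ be the set of policies $\pi:X\to A$. Write $R(\pi)$ for the column vector with entries $R(x,\pi(x))$, and $\mathcal P(\pi)$ for the set of matrices whose row $x$ lies in $p(x,\pi(x))$ for every $x$. A *return vector* of $\pi$ is a vector

$$
w=R(\pi)+\sum_{t\ge1}\gamma^tP_1\cdots P_tR(\pi),\qquad P_1,P_2,\ldots\in\mathcal P(\pi). \tag{1}
$$

The value function of $\pi$ is $V^\pi=[\underline V^\pi,\overline V^\pi]$, where $\underline V^\pi$ and $\overline V^\pi$ are the infimum and supremum of its return vectors.

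We write $V^\pi\ge V^\sigma$ when $\underline V^\pi\ge\underline V^\sigma$ and $\overline V^\pi\ge\overline V^\sigma$, and $V^\pi>V^\sigma$ when in addition $V^\pi\ne V^\sigma$. A policy $\sigma$ is *optimal with respect to* $\Delta\subseteq\Pi$ if no $\pi\in\Delta$ has $V^\pi>V^\sigma$.

## III. Multi-Policy Improvement

For $u\in\mathbb R^X$, put

$$
\underline Q(x,a,u)=R(x,a)+\gamma\min_{p\in p(x,a)}pu,\qquad
\overline Q(x,a,u)=R(x,a)+\gamma\max_{p\in p(x,a)}pu, \tag{2}
$$

and let $\underline T_\pi u(x)=\underline Q(x,\pi(x),u)$ and $\overline T_\pi u(x)=\overline Q(x,\pi(x),u)$. The pair $(v^\pi,T_\pi)$ will stand for either the *lower side* $(\underline V^\pi,\underline T_\pi)$ or the *upper side* $(\overline V^\pi,\overline T_\pi)$. Each $p$ is a probability vector, so on either side and for every real $d$,

$$
u\le u'+d\quad\Longrightarrow\quad T_\pi u\le T_\pi u'+\gamma d. \tag{3}
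$$

Fix a nonempty set $\Delta\subseteq\Pi$ of base policies. Let

$$
\underline\Phi=\max_{\pi\in\Delta}\underline V^\pi,\qquad
\underline A_x=\arg\max_{a\in A}\underline Q(x,a,\underline\Phi), \tag{4}
$$

and define $\overline\Phi$ and $\overline A_x$ likewise on the upper side. Let $G$ be the set of all $\pi\in\Pi$ with $\pi(x)\in\underline A_x$ for every $x$. A *two-stage parallel rollout policy* [4, (12)] is any $\sigma$ with

$$
\sigma(x)\in\arg\max_{a\in\underline A_x}\overline Q\Big(x,a,\max_{\pi\in G}\overline V^\pi\Big),\qquad x\in X. \tag{5}
$$

The last assertion of the following theorem is Theorem 2 of [4].

**Theorem 1:** *Let $\Delta\subseteq\Pi$ be nonempty and let $\sigma$ satisfy (5). Every $\pi\in\Delta$ has $\underline V^\pi\le\underline V^\sigma$, and if $\underline V^\pi=\underline V^\sigma$, then $\overline V^\pi\le\overline V^\sigma$. In particular, $\sigma$ is optimal with respect to $\Delta$.*

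We use two lemmas. Both rest on the fact that $d\le\gamma d$ forces $d\le0$.

**Lemma 1:** *On either side, $v^\pi=T_\pi v^\pi$ for every $\pi\in\Pi$.*

*Proof:* Negating $R$ exchanges the sides, so it suffices to treat $v=\underline V^\pi$ and $T=\underline T_\pi$. Every return vector has the form $R(\pi)+\gamma P_1w'$ with $w'$ another return vector. Since $w'\ge v$, this gives $v\ge Tv$.

Choose $P\in\mathcal P(\pi)$ row by row so that $Tv=R(\pi)+\gamma Pv$. The return vector $w$ of the sequence $P,P,\ldots$ satisfies $w=R(\pi)+\gamma Pw$. Hence $Tv\le v\le w$ and

$$
w-Tv=\gamma P(w-v)\le\gamma P(w-Tv).
$$

The largest entry $d$ of $w-Tv$ thus satisfies $d\le\gamma d$, so $Tv=v=w$. ■

**Lemma 2:** *Fix a side, a nonempty $\Gamma\subseteq\Pi$, and $F=\max_{\pi\in\Gamma}v^\pi$. If $\sigma\in\Pi$ satisfies $T_\pi F\le T_\sigma F$ for all $\pi\in\Gamma$, then*

$$
v^\pi\le T_\pi F\le T_\sigma F\le v^\sigma,\qquad\pi\in\Gamma. \tag{6}
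$$

*Proof:* Let $d$ be the largest entry of $F-v^\sigma$. For $\pi\in\Gamma$ we have $v^\pi\le F\le v^\sigma+d$, so (3) and Lemma 1 give

$$
v^\pi\le T_\pi F\le T_\sigma F\le v^\sigma+\gamma d. \tag{7}
$$

Maximizing over $\pi$ gives $F-v^\sigma\le\gamma d$. Thus $d\le\gamma d$, so $d\le0$ and (7) implies (6). ■

*Proof of Theorem 1:* Since $\sigma(x)\in\underline A_x$ for all $x$, Lemma 2 applies on the lower side with $\Gamma=\Delta$:

$$
\underline V^\pi\le\underline T_\pi\underline\Phi\le\underline T_\sigma\underline\Phi\le\underline V^\sigma,\qquad\pi\in\Delta.
$$

If the outer terms are equal, so are the inner ones, which says that $\pi\in G$. By (5), Lemma 2 also applies on the upper side with $\Gamma=G$, and it gives $\overline V^\pi\le\overline V^\sigma$. Therefore $V^\pi\ge V^\sigma$ forces $V^\pi=V^\sigma$. ■

The saving over [4] has two sources. First, estimating the largest deficit $d$ removes the need for uniqueness of fixed points and convergence of iterates. Second, (6) keeps both greedy terms *between* the two value functions, so the equality case needs no calculation of its own.

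The lemmas hold on both sides, so Theorem 1 remains true when "lower" and "upper" are exchanged throughout. This covers the symmetric rule [4, (15)], with the $\overline V^\pi$ in that formula read as $\underline V^\pi$.

We turn to the other rule. The *improvable set* is $\mathcal I=\{x:\underline A_x\cap\overline A_x\ne\emptyset\}$. A *one-stage parallel rollout policy* [4, (7)] is any $\sigma$ with $\sigma(x)\in\underline A_x\cap\overline A_x$ for all $x\in\mathcal I$. Its other actions are unrestricted. Theorem 1 of [4] asserts that every $x\in\mathcal I$ then satisfies

$$
\underline V^\sigma(x)\ge\underline\Phi(x)\quad\text{and}\quad\overline V^\sigma(x)\ge\overline\Phi(x). \tag{8}
$$

**Counterexample:** Take $X=\{0,1,2,3\}$, $A=\{a,b\}$ and $\gamma=1/2$. The reward is $4$ at state $2$ and $0$ elsewhere. Under both actions, state $0$ moves to state $1$, and states $2$ and $3$ are absorbing. State $1$ moves to $2$ with probability $q$ and to $3$ with probability $1-q$. Action $a$ fixes $q=1/2$, while action $b$ allows any $q\in[0,1]$. The values depend only on the action at state $1$:

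| $\pi(1)$ | $V^\pi(0)$ | $V^\pi(1)$ | $V^\pi(2)$ | $V^\pi(3)$ |
|---|---|---|---|---|
| $a$ | $[1,1]$ | $[2,2]$ | $[8,8]$ | $[0,0]$ |
| $b$ | $[0,2]$ | $[0,4]$ | $[8,8]$ | $[0,0]$ |

Let $\Delta$ consist of the two constant policies. Then $\underline A_1=\{a\}$ and $\overline A_1=\{b\}$. The two actions have the same effect at every other state, so $\mathcal I=\{0,2,3\}$. At $x=0$, (8) demands $V^\sigma(0)\ge[1,2]$, which no policy achieves. The assertion therefore fails however the actions outside $\mathcal I$ are chosen.

The gap in [4] is that the hypothesis of its comparison lemma is required on all of $X$ but is checked only on $\mathcal I$. The next theorem shows that leaving $\mathcal I$ is the only way a deficit can arise.

Given $\sigma$, call $y$ a *successor* of $z$ if $p(y)>0$ for some $p\in p(z,\sigma(z))$. An *exit path* from $x\in\mathcal I$ is a sequence $x=x_0,x_1,\ldots,x_k$, each term a successor of the preceding one, in which only $x_k$ lies outside $\mathcal I$.

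**Theorem 2:** *Let $\sigma$ be a one-stage parallel rollout policy for a nonempty $\Delta\subseteq\Pi$. Fix a side and put $D=\max_{\pi\in\Delta}v^\pi-v^\sigma$. If $x\in\mathcal I$ and $D(x)>0$, then some exit path from $x$ satisfies*

$$
D(x)\le\gamma^kD(x_k). \tag{9}
$$

*Consequently, (8) holds at $x\in\mathcal I$ whenever it holds at the end of every exit path from $x$. In particular, it holds at each $x\in\mathcal I$ that has no exit path, and it holds everywhere if $\mathcal I=X$.*

*Proof:* Let $z\in\mathcal I$. The middle inequality of (7), with $\Gamma=\Delta$, holds at $z$ by the choice of $\sigma(z)$. Moreover, $T_\sigma u(z)$ depends on $u$ only at the successors of $z$. So (7) holds at $z$ with $d$ replaced by the largest value of $D$ over those successors. Maximizing over $\pi$ gives $D(z)\le\gamma D(y)$ for some successor $y$.

Start at $x$ and keep passing to such a successor while in $\mathcal I$. Since $D(x)>0$, the value of $D$ strictly increases, so no state repeats. The path therefore leaves $\mathcal I$ after some number $k$ of steps, and (9) follows. Applying this on both sides gives the remaining assertions. ■

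The factor $\gamma^k$ cannot be reduced in general. In the counterexample, with $\sigma(1)=b$ and on the lower side, $D(0)=1=\gamma D(1)$. Replacing state $0$ by a deterministic path of $k$ states with zero reward gives equality in (9) for any $k\ge1$.

A single base policy admits a simpler repair. If $\Delta=\{\pi\}$ and $\sigma$ keeps the action $\pi(x)$ outside $\mathcal I$, then Lemma 2 applies on both sides, and (8) holds on all of $X$.

## IV. Applications

The chain (6) also gives convergence of the PI algorithm of [4], in both its single-policy and multi-policy forms. Start from any $\pi_0$. At step $k$, choose any $\Delta_k\subseteq\Pi$ containing $\pi_k$, and obtain $\pi_{k+1}$ from (5) with $\Delta=\Delta_k$. Stop and return $\pi_{k+1}$ when $\underline V^{\pi_{k+1}}=\underline V^{\pi_k}$.

**Corollary 1:** *The algorithm stops within $|\Pi|$ steps. The returned policy maximizes the lower value at every state and is optimal with respect to $\Pi$.*

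*Proof:* By Theorem 1, the vectors $\underline V^{\pi_k}$ are nondecreasing in $k$. They are distinct until the stopping step, which gives the bound.

At that step, write $\sigma=\pi_{k+1}$. By (6), $\underline V^{\pi_k}\le\underline\Phi\le\underline T_\sigma\underline\Phi\le\underline V^\sigma$, so all four vectors coincide. For any $\pi\in\Pi$, let $d$ be the largest entry of $\underline V^\pi-\underline\Phi$. Lemma 1, (3) and $\sigma\in G$ give

$$
\underline V^\pi\le\underline T_\pi\underline\Phi+\gamma d\le\underline T_\sigma\underline\Phi+\gamma d=\underline\Phi+\gamma d.
$$

Hence $d\le0$, and $\underline V^\sigma=\underline\Phi=\max_{\pi\in\Pi}\underline V^\pi$. Rule (5) depends on $\Delta$ only through $\underline\Phi$. Thus $\sigma$ also satisfies (5) for $\Delta=\Pi$, and Theorem 1 applies. ■

The corresponding statement in [4] assumes that some optimal policy attains the best lower value function. The proof above does not need that assumption.

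## V. Concluding Remarks

We used the interval form of $p(x,a)$ only to ensure that the extrema in (2) are attained. With finite state and action sets and $0<\gamma<1$, the theorems and the corollary therefore hold for arbitrary nonempty compact sets $p(x,a)$ of distributions, provided the rows of each transition matrix can be chosen independently.

The counterexample also shows why the two-stage guarantee takes the form it does. Some policy is always undominated by the base policies, but there may be no policy that matches their best lower and best upper values together, even at an improvable state.
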